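# How Large a Penalty Stabilizes Myopic Players in a Queue with Deadlines?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the queueing game of Baudin, Scarsini and Venel, each of $I\ge3$ players receives one job per period, a server has $L\ge I$ slots per period, and late jobs are penalized and carried over. They proved that penalties above $(L+I)^2L$ keep the number of jobs bounded under every myopic coarse correlated equilibrium. We show that the optimal threshold is of order $L$. When $L\ge50I$ it equals exactly $\min_{k>L}k(k-I+1)/(k-L)$, which is close to $4L$. For Nash and correlated equilibria the threshold lies between constant multiples of $\min\{L,I^2/\ln I\}$ and $\min\{L,I^2\}$. It is asymptotic to $L$ when $I/L\to0$ and $L\ln I/I^2\to0$. The lower bounds use constant penalties, start from one job per player, and produce an unbounded backlog with positive probability.

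## 1 Introduction

When users choose their arrival time at a queue, a penalty for missing a deadline induces them to come early. If unfinished work is carried over to the next day, the penalty also decides whether the system keeps up. Users who come late leave the server idle, the backlog grows, and a user with a large backlog has even less reason to come early.

Baudin, Scarsini and Venel (2023), henceforth BSV, introduced a model of this feedback, with $I$ players and periods of length $L$. Their myopic players play an equilibrium of the current period's game. BSV showed that penalties above $(L+I)^2L$ make every myopic coarse correlated equilibrium stable, and hence every myopic Nash equilibrium (their Theorem 12 and Corollary 13). They also observed that penalties below $1$ do not. This leaves open the true size of the threshold, and whether it depends on the equilibrium concept.

### 1.1 Our contribution

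Let $C_{\rm NE}\le C_{\rm CE}\le C_{\rm CCE}$ be the smallest numbers that can replace $(L+I)^2L$ for Nash, correlated and coarse correlated equilibria, respectively.

Theorem 4 shows that $C_{\rm CCE}$ is of order $L$ for all $3\le I\le L$. For $L\ge50I$ it gives the exact value
$$C_{\rm CCE}=\min_{k\in\mathbb N,\ k>L}\frac{k(k-I+1)}{k-L}.$$
This is within $1$ of $(\sqrt L+\sqrt{L-I+1})^2$. In the extremal example a single player accumulates the whole backlog. Thus, for a fixed number of players, the required penalty grows without bound as capacity is added.

Nash and correlated equilibria behave differently. Theorem 7 shows that, for an absolute constant $\varepsilon>0$,
$$\min\{L,\varepsilon I^2/\ln I\}-3I\ \le\ C_{\rm NE}\ \le\ C_{\rm CE}\ \le\ \min\{L+14\sqrt{IL},\ 9I^2\}.$$
For fixed $I$ these thresholds stay bounded as $L\to\infty$. If $I/L\to0$ and $L\ln I/I^2\to0$, both are asymptotic to $L$, a quarter of $C_{\rm CCE}$.

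The Nash lower bound is the most delicate part. It keeps a constant fraction of the players at equal or nearly equal backlogs and lets these grow together. We do not compute the equilibria along this path. Instead we control their supports through an inequality about ties.

### 1.2 Related literature

Strategic queueing began with Naor (1969). The choice of arrival times was studied by Vickrey (1969) and Glazer and Hassin (1983), and is surveyed by Haviv and Ravner (2021). Bottleneck games with finitely many players appear in Babaioff and Oren (2018) and Kawasaki et al. (2023).

The closest one-shot model is that of Rivera, Scarsini and Tomala (2018), where each player has one job. The equilibrium in Case 0 of Proposition 6 comes from that setting, as does the idea of deterring deviations by rare congested profiles. From BSV we take two devices for our upper bounds: summing the gains from deviating to the earliest time, and finding a range of backlogs that cannot be crossed. Arguments about ties at the bottom of a support are standard for all-pay auctions (Baye et al., 1996). Feldman et al. (2016) separated coarse correlated from correlated equilibria in first-price auctions.

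Gaitonde and Tardos (2020, 2021) studied carryover when queues choose among servers. They found that no-regret learners need more spare capacity than patient Nash players. That line continues in Sentenac et al. (2021), Fu et al. (2022), Abel et al. (2025), and Palma Foster and Tardos (2026), and concerns capacity rather than penalties. We know of no earlier improvement of the two bounds of BSV for myopic players.

### 1.3 Outline

Section 2 presents the model and two basic lemmas. Section 3 treats coarse correlated equilibria, and Section 4 treats Nash and correlated equilibria. Each of these two sections studies the one-shot game first and the global queue afterwards.

## 2 The model

There are $I\ge3$ players, and each period has $L\ge I$ unit slots. Initially every player holds one job. In each period player $i$ holds $k^i$ jobs, her *size*, and sends all of them to the queue at a time $a^i\in\{0,\dots,L-1\}$. The server handles one job per slot in order of arrival, and simultaneous jobs are ordered uniformly at random. Jobs not served within the period are *late*. They return to their owner, who also receives one new job.

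The *state* is $(k^i)_i$. The total number of jobs is $k=\sum_ik^i$, written $k_t$ in period $t$. Each late job incurs a penalty $C=C_k>0$.

It is convenient to count time backwards. Call $b^i=L-a^i\in\{1,\dots,L\}$ the *bid* of player $i$, and number the slots $L,L-1,\dots,1$. A job with bid $b$ can use the slots $b,\dots,1$, and higher bids go first. If $s^i$ is the expected number of her jobs that are served, player $i$ pays
$$k^ib^i+C(k^i-s^i).$$
Dividing this total cost by $k^i$ does not change the equilibria. Unless stated otherwise, *cost* means cost per job.

A distribution over bid profiles is a *coarse correlated equilibrium* (CCE) if no player gains by committing to a fixed bid. It is a *correlated equilibrium* (CE) if no player gains by deviating after learning her own bid. A *Nash equilibrium* (NE) is a CE with independent bids. For $X\in\{\rm NE,CE,CCE\}$, a *myopic $X$* prescribes, after every history, an $X$ of the current one-shot game. It is *stable* if $\sup_tk_t<\infty$ almost surely.

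**Definition 1 (Threshold).** $C_X$ is the infimum of the numbers $c$ such that every myopic $X$ is stable whenever $\inf_kC_k>c$.

An unstable myopic $X$ with constant penalty $C$ shows that $C_X\ge C$.

A player *uses* a bid if she plays it with positive probability. A bid is *safe* if it never leaves her with a late job. We use the following facts freely.

- If a job with bid $b$ is late, the slots $b,\dots,1$ all go to jobs ahead of it. In particular the bid $k$ is safe when $k\le L$.
- The late jobs form a final segment of the service order, and their number does not depend on tie-breaking.
- The bid $1$ costs at most $C+1$, so no NE uses a bid above $C+1$.
- Given disjoint groups of interchangeable players, some NE is *symmetric* in each group, that is, the members of a group play the same mixed bid (Nash, 1951).

Fix a player of size $m$, a bid $l<L$ for her, and the bids of the others. Let $R\le l$ be the number of slots among $l,\dots,1$ that are not taken by higher bids. Let $Y$ be the number of other players' jobs with bid $l$. Define
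$$f_+=\min\Big\{1,\frac Rm\Big\},\qquad f=\min\Big\{1,\frac R{Y+m}\Big\},\qquad f_-=\min\Big\{1,\frac{(R-Y)^+}m\Big\}.$$
Here $f$ is the expected fraction of her jobs that are served. It would be $f_+$ if she came first in the tie, and $f_-$ if she came last.

**Lemma 2 (Ties).**

1. If $l$ is at least as good as $l+1$ against the others' mixed bids, then $C\,\mathbb E[f_+-f]\le1$.
2. We have $f-f_-\le\rho\,(f_+-f)$, where $\rho=m$ if $0<R<m$, and $\rho=\min\{R,Y\}/m$ otherwise.
3. If $R=0$ or $Y\ge R+m$, then $f\le\max\{\frac l{2m},\frac m{m+1}\}(f_+-f)$.
4. If $l>m$ and nobody bids below $l$, then deviating to the bid $m$ gets the fraction $f_-$ served.

*Proof.* The bid $l+1$ gets at least the fraction $f_+$ served, which gives part 1. In part 4 the deviator is last and finds $\min\{m,(R-Y)^+\}$ free slots.

Parts 2 and 3 are trivial unless $Y\ge1$ and $0<R<Y+m$. If $R<m$, then $f=(m/Y)(f_+-f)$, which gives both. If $R\ge m$, then
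$$f=\frac R{Y+m-R}\,(f_+-f).$$
This gives part 3, and also part 2 when $R\le Y$. If $R\ge m$ and $R>Y$, direct computation gives $f-f_-=(Y/m)(f_+-f)$. ∎

**Lemma 3 (Two sources of instability).** Let the penalty be a constant $C$.

1. If $C<I-1$, every myopic NE is unstable. Hence $C_{\rm NE}\ge I-1$.
2. Suppose that some player holds more than $2C$ jobs, and that from then on a NE depending only on the state is played. Then $k_t$ is almost surely unbounded.

*Proof.* In part 1 all bids are at most $C+1<I$, so fewer than $I$ jobs are served in every period.

For part 2, let $M>2C$ be the player's size. A bid $b\ge2$ has total cost at least $CM+(M-C)b>CM+M$, so she bids $1$. Her size therefore never decreases.

Suppose that in some NE she surely gets slot $1$. Then the $W\ge2$ jobs of the other players are always finished before that slot, so one of these players uses a bid above $W$. But the bid $W$ is safe for that player and cheaper, a contradiction.

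Thus her size increases with positive probability in every state. Only finitely many states have $k\le N$, so the event $\{\sup_tk_t\le N\}$ has probability zero for every $N$. ∎

To prove instability it therefore suffices to exhibit a finite path from the initial state to a state with a size above $2C$, where each step has positive probability under some one-shot equilibrium. After all other histories we prescribe a NE depending only on the state.

## 3 Coarse correlated equilibria

In this section $K=I-1\ge2$ and
$$\gamma=\min_{k\in\mathbb N,\ k>L}\frac{k(k-K)}{k-L}.$$
With $x=k-L$, the ratio equals $x+2L-K+L(L-K)/x$. The minimum is attained at an integer $x$ adjacent to $\sqrt{L(L-K)}$. Hence $\gamma$ is within $1$ of $(\sqrt L+\sqrt{L-K})^2$, and a minimizer $k^*$ satisfies
$$2L-K\le k^*\le2L,\qquad 4L-3K\le\gamma\le4L-2K.\tag{3.1}$$

**Theorem 4 (Threshold for coarse correlated equilibria).** For all $3\le I\le L$ we have $L/75\le C_{\rm CCE}\le9L/2$. If $L\ge50I$, then $C_{\rm CCE}=\gamma$, and every non-integer constant penalty in $(\gamma-1,\gamma)$ admits an unstable myopic CCE.

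### 3.1 Equilibria in the one-shot game when the penalty is high

BSV prove the conclusion of the next lemma for $k>L$ and $C>k^2L$. The choice $M=k$ already replaces their bound by $k^2/(k-L)$.

**Lemma 5 (Uniqueness).** Let $k>L$, and let $M$ satisfy
$$\max\{L,\max_ik^i\}\le M\le k,\qquad M^2\ge(k-L)(L+M).$$
If $C(k-L)>Mk$, then in every CCE all players bid $L$.

*Proof.* Put $\theta=CL/k$. The hypotheses give
$$C-\theta>M,\qquad\theta>\frac{ML}{k-L}\ge\frac{L(L+M)}M,\qquad C>\frac{k(L+M)}M\ge k+L.\tag{3.2}$$
Fix a profile in which the set $N$ of players bidding below $L$ is nonempty. Let $T$ be the number of jobs with bid $L$. Since $b^i\ge s^i$, a player $i\in N$ who deviates to $L$ lowers her total cost by at least $\varphi^i-(C-k^i)s^i$, where
$$\varphi^i=k^i\Big(C\min\Big\{1,\frac L{T+k^i}\Big\}-L\Big)\ge k^i(\theta-L)>0.$$
Let $\Phi$ be the sum of these lower bounds over $N$. In a CCE the expected sum of the gains is nonpositive, so it suffices to prove $\Phi>0$.

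If $T\ge L$, then $s^i=0$ on $N$ and we are done. Otherwise put $R=L-T$, so that $\sum_Ns^i\le R$. Call $i\in N$ *large* if $k^i\ge R$.

*No large player.* Then
$$\Phi\ge(C-L)(k-T)-CR=(C-L)(k-L)-LR\ge C(k-L)-Lk>0.$$

*At least two large players.* A large player has
$$\varphi^i=\frac{k^iL}{T+k^i}(C-T-k^i)\ge R(C-T-k^i).$$
Using two of them gives $\Phi\ge R(2C-T-k)-CR>0$, by (3.2).

*Exactly one large player.* Let $y$ be her size and $Y=k-T-y$. Her $\varphi$ equals $(C-y)L-CLT/(T+y)$. Every other $j\in N$ has $\varphi^j=k^j(C-L)$ and $(C-k^j)s^j\le(C-y)s^j+yk^j$. Therefore
$$\begin{aligned}\Phi&\ge T\Big(C-y-\frac{CL}{T+y}\Big)+Y(C-L-y)\\&=T(C-y-\theta)+Y\Big(C-L-y-\frac{\theta T}{T+y}\Big).\end{aligned}$$
The coefficient $C-y-\theta$ is positive. The coefficient of $Y$ is at least $C-L-y-\theta L/(L+y)$. This is concave in $y$, and it is positive at $y=0$ and $y=M$ by (3.2). Since $T+Y>0$, we get $\Phi>0$. ∎

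### 3.2 Equilibria when one player holds the backlog

**Proposition 6 (Growth of one player).** Let $L\ge50I$, and let $C\in(\gamma-1,\gamma)$ be non-integer. For every $M\ge1$, the state $(M,1,\dots,1)$ has a CCE under which the next state is $(M+1,1,\dots,1)$ with positive probability.

*Proof.* Call the first player the *holder* and the other $K$ players *singles*. Here $k=M+K$. By (3.1),
$$3.9L<C<4L-2K,\qquad z:=K/C<1/190.$$
Write $(b;h)$ for the profile in which the holder bids $b$ and every single bids $h$. The profile $(1;K)$ produces the desired transition.

Call a CCE *strict* if every fixed deviation is strictly worse. A strict CCE remains a CCE when a small weight is moved to $(1;K)$. In Cases 1–4 it is therefore enough to construct a strict CCE.

Put $a=C-M$, which is not an integer. Put $j=\lceil K/2\rceil$, so that $K/2\le j\le2K/3$.

**Case 0: $M=1$.** Let every player independently bid $k-1$ with probability $y$ and $k$ otherwise, where $y^{k-1}=k/C$. Both bids cost $k$. A lower bid is late with probability at least $k/C$, so this is a NE. With positive probability only the holder is late.

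**Case 1: $M\ge2$ and $k\le L$.** Let $r=\min\{M,j\}$, and use the following distribution.

| Probability | Holder | Singles |
|---|---|---|
| $1/2$ | $M$ | $M+1,\dots,k$ in uniformly random order |
| $3/10$ | $k$ | all bid $k-r$ |
| $1/5-z$ | $k$ | $1,\dots,K$ in uniformly random order |
| $z$ | $k-1$ | all bid $k-1$ |

Only the last row has a late job, and it adds $K/k$ to everybody's cost. Any deviation to a bid $d\le k-1$ incurs at least the same penalty in that row.

A single's mean bid is at most
$$k-\Big(\frac14+\frac3{10}+\frac52\Big(\frac15-z\Big)+z\Big)<k-1.$$
So her cost is below $k-1+K/k<k$, and deviations to $d\ge k-1$ are strictly worse. A bid $M\le d\le k-2$ is late in the last row and costs at least $M+K=k$. A bid $d<M$ is late in the first row and costs at least $C/2>k$.

The holder's cost is $M+K/2-z+K/k<k$, so bids $d\ge k$ are strictly worse. For $d\le k-1$, it suffices to show that $d$ plus the expected penalty from the first three rows is at least $M+K/2$.

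- If $d>k-r$, then $d>M+K/2$.
- If $d=k-r$, the second row adds $0.3\,Cr/k\ge r$.
- If $d<k-r$, the second row adds at least $0.3\,Cr/M\ge K/2$. If also $d<M$, the first row adds $C(M-d)/(2M)\ge M-d$.

In the remaining cases $k>L$. If the holder bids $b$ and has $s$ jobs served, we use her *payoff*
$$Cs-Mb=ab-C(b-s)\le ab.$$

**Case 2: $k>L$ and $a\ge3K$.** Put $\theta=CL/k$, which is at least $L$. The holder's payoff is $a(L-K)$ at $(L-K;L)$. It is smaller by $\delta=K(\theta-a)$ at $(L;L)$.

The inequality $\delta>0$ is equivalent to $C<Mk/(k-L)$, and so it follows from $C<\gamma$. This is where the exact value of $\gamma$ enters. Also $\delta<KM$ because $\theta<C$, and $\delta<KL$ because $(L+a)k-CL=a(k-L)+LK>0$. Finally $a<3.2M$, since $M>L-K$.

Set
$$p=K/L<1/50,\qquad\eta=p\delta,\qquad q=\frac{5\eta}{4Mj}.$$
The bounds above give
$$q<1/20,\qquad qM<2.5K<(1-q)a,\qquad qaj<4\eta,\qquad5\eta<MK/10.\tag{3.3}$$
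Play $(L;L)$ with probability $p$, play $(L-K-j;L-j)$ with probability $q$, and play $(L-K;L)$ otherwise.

A single's cost is $L+p(C-\theta)-qj$. The bid $L$ costs $qj$ more. A bid $L-K\le d<L$ costs at least $L-K+pC\ge L+p(C-\theta)$. A lower bid costs at least $(1-q)C>L+pC$.

Measure the holder's payoffs relative to $a(L-K)$. Her equilibrium payoff is $-\eta-qaj>-5\eta$. Consider a deviation to $L-K+t$.

- For $t<K-j$, the payoff is piecewise linear in $t$. Its slope is $a$ below $-j$, then $(1-q)a-qM>0$ up to $0$, and then $-M$. Its maximum, at $t=0$, is $-qaj-qMj<-qaj-\eta$.
- For $K-j\le t<K$, the payoff is at most $-((1-q)M-qa)t<-MK/6<-5\eta$.
- For $t=K$, the payoff is at most $-(1-q)\delta+qaK<-47\eta+8\eta<-5\eta$.

**Case 3: $0<a<3K$.** Here $L<M<k<4L$. Draw $h$ uniformly from $\{L,L-j,\dots,L-4j\}$ and play $(h-K;h)$.

A single's cost is $L-2j\le L-K$. Bids above $L-K$ cost more. So does the bid $L-K$, which sometimes ties with the holder. A bid $L-K-4j\le d<L-K$ costs at least $L-4K+C/5>L$, and a lower bid is surely late.

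The holder's payoff is $a\bar b$, where $\bar b=L-K-2j\ge L-7K/3$. Bids below $\bar b$ give less. If $d\ge\bar b$, then with probability $1/5$ we have $d\le h\le d+j-1$. On this event $d-s\ge K-j+1$ if $h>d$, and $d-s=dK/k$ if $h=d$. Both exceed $K/5$. Her payoff is therefore at most
$$aL-CK/25<aL-7K^2<a\bar b.$$

**Case 4: $-4<a<0$.** Play $(K+1;K)$ with probability $z$, play $(4K;5K)$ with probability $4z$, and play $(1;K+1)$ otherwise.

A single's cost is at most $K+1+16zK+zC<4K$. Every deviation costs at least $4K$, because bids below $4K$ are late in the second profile.

The holder's payoff is $a\bar b$, where her mean bid satisfies $\bar b\le1+17zK<1+K/10$. A bid $d\ge K$ gives at most $aK<a\bar b$. A bid $d<K$ gets no slot in the first profile, so it gives at most $a-K<a\bar b$.

**Case 5: $a<-4$.** Take a NE that is symmetric in the singles. Since $C<4(L-1)$, we have $aL<-M$. The bid $1$ guarantees the holder $-M$, so she never bids $L$. Hence the bid $L$ is safe for a single, whose cost is therefore at most $L<C$.

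Let $\beta$ be the holder's lowest bid, and let $l$ and $h$ be the singles' lowest and highest bids. A single who bids below $\beta$ is surely late, so $\beta\le l$.

Suppose $l>K$. Then the bid $1$ gives the holder the payoff $a$ and is her unique best reply. This makes the bid $K$ safe for a single, a contradiction.

Suppose $h<K$. Then a single who bids $l$ has $f_-=0$. Parts 1 and 2 of Lemma 2 give $C\,\mathbb Ef\le l$, so her cost is at least $C$, again a contradiction.

Thus $\beta\le l\le K\le h$. With positive probability the holder bids $\beta$, a set of $l$ singles bid $l$, the other $K-l$ singles bid $h$, and the singles win all ties. Then every single is served and the holder gets no slot. ∎

### 3.3 Global queue

*Proof of Theorem 4.* Suppose $\inf_kC_k>9L/2$. For $3L/2\le k\le5L/2$ we have $k^2/(k-L)\le9L/2$, so Lemma 5 applies with $M=k$. Then $L\ge I$ jobs are served and $k$ does not increase. Since $k$ grows by at most $L$ per period, $k_t\le5L/2$ for all $t$.

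Now let $L\ge50I$ and $\inf_kC_k>\gamma$. Put $M=k^*-K$, so that $L\le M\le2L$. We claim that play never leaves the set
$$\{\max_ik^i\le M,\quad k\le k^*+K\}.$$
If $k<k^*$, every size is at most $k-K<M$. Each size grows by at most $1$ and the total by at most $K$, so the next state is in the set.

If $k^*\le k\le k^*+K$, then
$$(k-L)(L+M)\le M^2-L^2+2K(L+M)\le M^2,\qquad\frac{Mk}{k-L}\le\gamma.$$
By Lemma 5 everybody bids $L$, so $k$ does not increase. A player of size $M$ competes with at most $2K<L$ other jobs. At least one of her jobs is therefore served, and her size does not increase. This proves $C_{\rm CCE}\le\gamma$.

For a non-integer constant penalty in $(\gamma-1,\gamma)$, Proposition 6 gives a path from the initial state to a size above $2C$. Lemma 3 then gives instability, so $C_{\rm CCE}=\gamma$.

Finally, if $L<50I$, then $C_{\rm CCE}\ge I-1\ge L/75$. ∎

## 4 Nash and correlated equilibria

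**Theorem 7 (Thresholds for Nash and correlated equilibria).** There is an absolute constant $\varepsilon>0$ such that, for all $3\le I\le L$,
$$\max\Big\{I-1,\ \min\Big\{L,\frac{\varepsilon I^2}{\ln I}\Big\}-3I\Big\}\le C_{\rm NE}\le C_{\rm CE}\le\min\{L+14\sqrt{IL},\ 9I^2\}.$$
If $L\ge2I^2$, then also $C_{\rm CE}\le4I^2$.

The left-hand side is at least $\frac16\min\{L,\varepsilon I^2/\ln I\}$.

For the lower bound we need equilibria in which a large group of players all use a low bid. Put $A=\lceil6\ln C\rceil$. For $C>1$, a binomial variable $Z$ with mean at most $\ln C$ satisfies
$$\mathbb P[Z\ge A]\le(e\ln C/A)^A\le1/C.\tag{4.1}$$

### 4.1 Equilibria in the one-shot game when $k<C$

The symmetric equilibrium of Case 0 leaves at most one job late. An asymmetric one can leave almost all jobs late.

**Lemma 8 (Initial state).** Suppose that every player holds one job and $C>I$. There is a NE in which one player uses the bid $I$, and all other players use both the bid $I-1$ and a common bid $l\le A+1$.

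*Proof.* Here $k=I$. Restrict player $1$ to the bids $\{k-1,k\}$, and the other $n=k-1$ players to $\{1,\dots,k-1\}$. Take a NE of the restricted game that is symmetric in these $n$ players. Let $v$ be their cost, $l$ their lowest bid, and $y$ their probability of bidding $k-1$. Let $q$ be the probability that player $1$ bids $k-1$.

If $y=1$, then $q=0$ because $C>k$. The bid $1$ is then safe for each of the others, a contradiction. So $l\le k-2$, and Lemma 2 applies.

When player $1$ bids $k-1$, the last job is late, so a player bidding $l$ has $f_-=0$. Lemma 2 gives $C\,\mathbb E[f-f_-]\le l$, and hence $v\ge C(1-\mathbb Ef_-)\ge Cq$. A bid of $k-1$ can be late only if everybody bids $k-1$. Thus
$$Cq\le v\le k-1+Cqy^{n-1}/k.$$
Since $C>k$, this forces $q<1$. So player $1$ is willing to bid $k$, which means $Cy^n\ge k$. Any bid below $k-1$ would cost her more than $Cy^n\ge k$, so her restriction is not binding.

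The other restriction is not binding if $v\le k$, which is clear when $q=0$. When $q>0$ we have $Cy^n=k$, so $y\ge k/C$ and
$$v\le k-1+q/y\le k-1+v/k.$$
Again $v\le k$. We therefore have a NE of the full game.

Finally, $y^n\ge1/C$ gives $n(1-y)\le\ln C$, so (4.1) applies to the number $Y$ of rivals at $l$. If $l>1$, comparing $l$ with the bid $1$ and using Lemma 2 gives
$$l-1\le C\,\mathbb E[f-f_-]\le(A-1)+C\,\mathbb P[Y\ge A]\le A.\qquad∎$$

**Lemma 9 (The largest players use a low bid).** Let a group $G$ of $n$ players have size $m\ge2$. Let the other players have sizes below $m$ and hold $W$ jobs in total. Assume
$$k+W+m\le C\le\min\{L-2,n^2\},\qquad W\le n/10,\qquad m\ln C\le n/100.$$
Then, in every NE that is symmetric in $G$:

1. the lowest bid of $G$ is at most $2m$;
2. the players whose highest bid is below $k-m$ hold fewer than $m$ jobs in total.

*Proof.* The bid $k$ is safe, so all costs and all bids are at most $k<L$. Let $l$ and $H$ be the lowest and highest bids used by anybody. Let $o$ be a player who uses $l$, chosen in $G$ if possible, and let $r\le m$ be her size. Let $D$ be the total number of late jobs when $o$ bids $l$ and the others follow the equilibrium. For $o$ we have $1-f_-=\min\{D,r\}/r$.

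*Step 1: the lowest bid.* Suppose $o\in G$ and $l>m$. Comparing $l$ with the bid $m$, Lemma 2 gives
$$l-m\le C\,\mathbb E[f-f_-]\le\max\{m,l/m\}.$$
So $l\le2m$ whenever $o\in G$, and then $\rho\le m$ in Lemma 2. If $o\notin G$, no member of $G$ bids $l$, and $\rho\le W$. In both cases
$$l+\frac Cr\,\mathbb E\min\{D,r\}\le k+W+m\le C.\tag{4.2}$$
Hence $D<r$ with positive probability. At most $H$ jobs can be served, so $H\ge k-r+1$.

*Step 2: the highest bid.* A player who uses $H$ does not gain by bidding $H-1$. After that deviation she must therefore have a late job with probability at least $1/C$. On this event at least $H$ jobs have bids of $H-1$ or more. So at most $k-H<m$ jobs have lower bids. Since $H-1\ge k-m$, this proves part 2.

It also shows that the probability $\pi$ with which a member of $G$ bids below $H-1$ satisfies $(1-\pi)^{n-1}\ge1/C$. Hence $(n-1)\pi\le\ln C$. Moreover, the members' cost $v$ is at least $H-1\ge k-m$.

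*Step 3: $o\in G$.* Suppose not, so that $r\le m-1$. Let $i\in G$ deviate to the bid $\Lambda=W+Am$, which is below $H-1$. We evaluate this deviation and $D$ on the same draw of equilibrium bids.

Let $E$ be the event that fewer than $A$ other members of $G$ bid below $H-1$. By (4.1), $\mathbb P[E^c]\le1/C$. Let $H'$ be the highest bid of the players other than $i$ and $o$. On $E$ we have $H'\ge H-1$.

On $E$, after the deviation, at least $k-\Lambda$ jobs bid $H-1$ or $H$. Since $H\le k$, they keep the server busy until the jobs of $i$ arrive. So if $i$ has a late job, all of the slots $H',\dots,1$ are used. Thus she has at most $k-H'\le r$ late jobs.

Also $D\ge k-H'$ unless the equilibrium bid of $i$ exceeds $H'$, in which case $D\ge k-H'-1$ on $E$. The exception makes $i$ the unique highest bidder of $G$. By symmetry it has probability at most $1/n$. Using (4.2) and $k\ge nm$, we obtain
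$$\begin{aligned}k-m\le v&\le\Lambda+\frac Cm\Big(\mathbb E\min\{D,r\}+\frac1n\Big)+1\\&\le\Lambda+(k+W+m-n)+\frac n2+1.\end{aligned}$$
Therefore $n/2\le2W+(A+2)m+1\le3n/10$, a contradiction. So $o\in G$, and Step 1 proves part 1. ∎

*Remark.* Theorem 7(ii)(b) of BSV asserts that, for $k\le L$ and $C>k^2$, some player uses only the bids $k-1$ and $k$. This can fail when players hold several jobs. With three players of size two and $L\ge7$, the first inequality of Step 1 shows that every symmetric NE uses a bid of at most $4=k-2$. The stability theorems of BSV do not rely on that assertion.

### 4.2 Equilibria in the one-shot game when $k>C$

**Lemma 10 (A heavy group uses the bid 1).** Let $C\le L-2$. Let a group $G$ of $n$ players have size $m\ge2$, with $(n-2)m\ge C+1$. The other players may have any sizes, and hold $W\ge2$ jobs in total. In every NE that is symmetric in $G$:

1. the members of $G$ use the bid $1$;
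2. if $m\le2C$, then at least one of the following holds:
   - (a) with positive probability no job of $G$ is served;
   - (b) there is an integer $s$ with $\min\{m,W\}-4\le s\le C+1$ such that any prescribed set of $s$ jobs of $G$ is, with positive probability, exactly the set of served jobs of $G$.

*Proof.* All bids are at most $C+1\le L-1$. Consider a member who plays the lowest bid $l$ of $G$. If $R\ge1$, all jobs with higher bids are served, so there are at most $C+1-R$ of them. Hence
$$Y+m\ge nm-(C+1-R)\ge R+2m.$$
Comparing $l$ with the bid $1$, and using parts 1 and 3 of Lemma 2, we get
$$l-1\le C\,\mathbb Ef\le\max\Big\{\frac l{2m},\frac m{m+1}\Big\}.$$
So $l=1$.

Suppose that (a) fails. When all members bid $1$, the other $W$ jobs must then always finish before slot $1$. So the highest bid $H$ used outside $G$ is at least $W+1$.

Let $h$ be the highest bid of $G$. If $h<H-1$, the bid $H-1$ would be safe for the players outside $G$, and none of them would use $H$. Hence $h\ge H-1\ge W$.

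Let $s$ be the largest number of slots among $h,\dots,1$ that are left by higher bids with positive probability. Then $s\le h\le C+1$. If $h\ge H$, then $s=h\ge W$. If $h=H-1$, a member gets at most $s$ slots by bidding $h$, and $\min\{m,h+2\}$ slots by bidding $h+2\le L$. Comparing total costs gives
$$C(\min\{m,h+2\}-s)\le2m\le4C.$$
In both cases $s\ge\min\{m,W\}-4$. With positive probability all members bid $h$, exactly $s$ slots are left, and the prescribed jobs come first in the tie. ∎

### 4.3 Global queue

*Proof of Theorem 7, upper bounds.* Let $L\ge2I^2$ and $\inf_kC_k>4I^2$. Suppose $2I(I-1)\le k\le2I^2$. Some player has size at least $2(I-1)$. For her a bid below $I$ costs more than $C/2>k$, so it is strictly dominated by the safe bid $k$. In a CE she therefore bids at least $I$, and at least $I$ jobs are served. Since $k$ grows by less than $I$ per period, $k_t\le2I^2$ for all $t$. If $L<2I^2$, Theorem 4 gives $C_{\rm CE}\le9I^2$.

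Next put $u=\sqrt{I/L}$. We must show that $C_{\rm CE}\le(1+14u)L$. For $u>1/4$ this follows from Theorem 4. So let $u\le1/4$ and $\inf_kC_k>(1+14u)L$, which implies $C(1-3u)>L$.

Suppose $(1+u)L\le k\le(1+2u)L$. Let $l$ be the lowest bid in the support of a CE, and suppose $l<I$. If $R\ge1$ slots are left for the bid $l$, then at least $k-L+R$ jobs compete for them. Each is served with probability at most $I/(uL)=u$.

A player told to bid $l$ therefore has cost above $C(1-u)$. The bid $L$ costs her at most $L+C(1-L/k)\le L+2uC$, which is smaller. Hence $l\ge I$, and at least $I$ jobs are served. Since $I\le uL$, we get $k_t\le(1+2u)L$ for all $t$. ∎

*Proof of Theorem 7, lower bound.* Put $B=\min\{L-2,\varepsilon I^2/\ln I\}$. If $B<3I$, the bound follows from $C_{\rm NE}\ge I-1$. So assume $B\ge3I$. Then $I/\ln I\ge3/\varepsilon$, so $I$ is large when $\varepsilon$ is small. All estimates below hold for a sufficiently small absolute constant $\varepsilon$.

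Let $J=\lceil I/100\rceil$ and $n_m=I-J-2(m-2)$. For $2\le m\le I/100$ we have $n_m\ge0.96I$, and the increments of $mn_m$ lie in $[0.9I,I]$. At the end of this range $mn_m$ exceeds $B$. Let $m_0$ be the largest $m$ in the range with $mn_m+I/2\le B$, and take the constant penalty
$$C=m_0n_{m_0}+I/2\in(B-I,B].$$
Note that $m_0\ln C\le4\varepsilon I$. We construct a path to a size above $2C$. Along it we follow a group of players. To *drop* a player means only that we stop counting her as a member.

*Stage 1: forming the group.* Use the equilibrium of Lemma 8, where $l+1\le J$. With positive probability player $1$ bids $I$, another $J-l-1$ players bid $I-1$, and the rest bid $l$. Exactly $J$ jobs are served. The other $n_2$ players now have size $2$ and form the group.

*Stage 2: sizes $2\le m\le m_0$.* We maintain the following property. The group has $n_m$ members of size $m$, and the other players are smaller and hold $W\le J+4(m-2)$ jobs. The hypotheses of Lemma 9 then hold.

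Take a NE that is symmetric in the group. Let all nonmembers and $e\le2$ members play their highest bids. Let the remaining members play their lowest bid $l\le2m$. At most $W+2m\le k-3m$ jobs have bids above $l$. So those with bids of at least $k-m$ are all served, and they have no effect on the last $2m$ slots. By part 2 of Lemma 9 they include the jobs of the $e$ members.

The number $s\le2m$ of slots left for the bid $l$ thus does not depend on $e$. With positive probability these slots go to $\lceil s/m\rceil$ members, at most one of whom is only partly served. Choose $e=2-\lceil s/m\rceil$, and drop the two members who received service.

The remaining $n_{m+1}$ members have size $m+1$, and all other players are smaller. The latter carry over at most $2(m-1)$ jobs, by part 2 of Lemma 9, and they receive $J+2(m-1)$ new ones. So the property is maintained.

*Stage 3: up to size $I/20$.* At size $m=m_0+1$ the group holds at least $C+0.4I$ jobs. So its number $n$ of members satisfies $(n-2)m\ge C+1$.

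By Lemma 10, all members bid $1$ with positive probability, and then at most one of them is served. We drop one member, the served one if there is one. The inequality $(n-2)m\ge C+1$ persists, because $n-3\ge m$. Repeat until $m=\lceil I/20\rceil$. At least $0.9I$ members remain, and we keep $\lfloor3I/4\rfloor$ of them.

*Stage 4: up to size $2C$.* We can no longer afford to lose a member in every period. Instead we split the group into two groups of adjacent sizes, so that a served player moves from the upper group to the lower one. We stop as soon as all members have size above $2C$.

Suppose that the group has $n\in[I/2,3I/4]$ members of size $m\in[I/20,2C]$. Put
$$g=\lceil(C+1)/m\rceil+2\le C/m+4\le I/100.$$
Part 1 of Lemma 10 applies to every group of at least $g$ members with a common size of at least $m$.

Take a NE that is symmetric in the group. In case (a) of Lemma 10, the size increases by one without loss, and we start again. In case (b) we have $s\ge I/20-4\ge g$, and we perform the following *round*.

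1. Let the served jobs be one job from each of $g$ members, together with $s-g\le gm$ jobs taken from $g$ further members. Drop the latter members. This leaves a lower group of $g$ players of size $m$ and an upper group of $n-2g$ players of size $m+1$.
2. While the upper group has more than $g$ members, take a NE that is symmetric in each group. Both groups use the bid $1$. So with positive probability no job of the lower group and at most one job of the upper group is served. The sizes of both groups grow by one, and a served player joins the lower group.
3. When the upper group has $g$ members left, drop them. The lower group becomes the new group.

A complete round drops $2g$ members and raises the size by at least $n-3g\ge I/4$. So the $j$-th round starts at a size of at least $jI/20$, and there are at most $40C/I$ rounds. The total number of members dropped is at most
$$\sum_{1\le j\le40C/I}2\Big(\frac{20C}{jI}+4\Big)\le\frac{400\,C\ln I}I\le400\,\varepsilon I\le\frac I5.$$
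Hence the condition $n\ge I/2$ is maintained, and the size exceeds $2C$ after finitely many periods. By Lemma 3 there is an unstable myopic NE, so $C_{\rm NE}\ge C>B-I$. ∎

## 5 Conclusions

The cubic penalty of BSV can be replaced by a linear one. For coarse correlated equilibria no smaller order is possible. For Nash and correlated equilibria the required penalty is capped at order $I^2$, however long the period. Some questions remain.

**The logarithmic gap.** For $L\ge I^2$, our bounds on $C_{\rm NE}$ and $C_{\rm CE}$ differ by a factor of order $\ln I$. It arises both in Lemma 9 and in the harmonic sum of Stage 4. We do not know whether it can be removed.

**Heavy load.** For $L<50I$ we determine the three thresholds only up to constant factors. We have not optimized the number $50$, and we do not claim that $C_{\rm CCE}=\gamma$ at all loads.

**Probability of instability.** Stability in the sense of BSV is an almost sure property, and our paths may have very small probability. It would be useful to know the penalty needed to keep the backlog small with high probability over a given horizon.
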